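\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}} \medskip}
\newcommand{\proof}{\noindent {\bf Proof}.\ }

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cl}[1]{\langle #1\rangle}

\def\CC{\mathbb{C}}
\def\imp{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An $O(n/\log n)$ Approximation for Clause Minimization \\ of Implication Systems, and Its Optimality \\ under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}

\begin{abstract}
An implication system, or definite Horn CNF, consists of rules $B\imp A$, each stating that the variables in $A$ are true whenever all variables in the body $B$ are. Such a rule stands for $|A|$ clauses. Finding an equivalent system with the fewest clauses is NP-hard. For systems on $n$ variables, the best approximation factor known so far is $(\frac14+\delta)n$ for any fixed $\delta>0$, see (Boros, \v{C}epek and Makino, 2026).

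We give a deterministic polynomial time algorithm with factor $\delta n/\log n$, for any fixed $\delta>0$ and all sufficiently large $n$. Its output has the minimum number of bodies, and is within the same factor of the optimum also for body area, total area, and the number of bodies plus clauses. A variant approximates the number of literals within $(\delta n/\log n)^2$, where the known factor was $\binom n2$, see (Hammer and Kogan, 1993).

We also prove matching lower bounds. Assuming the randomized Exponential Time Hypothesis, no polynomial time algorithm achieves a factor $o(n/\log n)$ for any of the first four measures, or a factor $o(n^2/\log^2 n)$ for the number of literals.
\end{abstract}

\newpage

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A \emph{clause} $B\imp h$, with \emph{body} $B\subseteq V$ and \emph{head} $h\in V\setminus B$, requires $h$ to be true if all variables of $B$ are true. A \emph{rule} $B\imp A$, where $\emptyset\neq A\subseteq V\setminus B$, is the conjunction of the clauses $B\imp h$, $h\in A$, and an \emph{implication system} $\Phi$ is a set of rules with distinct bodies. A set $X\subseteq V$ is \emph{closed} under $\Phi$ if $B\subseteq X$ implies $A\subseteq X$ for each rule $B\imp A$ of $\Phi$. The smallest closed set containing $X$ is its \emph{closure} $\CC_\Phi(X)$. It is found by \emph{forward chaining}, that is, by repeatedly adding the head of a clause whose body is already present. Systems $\Phi$ and $\Psi$ with the same closed sets are \emph{equivalent}, written $\Phi\equiv\Psi$.

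Equivalent systems can differ in size. On $V=\{a,b,c,d\}$, for example, the system
\begin{equation}\label{eq-example}
\{\,\{a,d\}\imp\{b,c\},~~\{b,d\}\imp\{a,c\},~~\{c,d\}\imp\{a,b\}\,\}
\end{equation}
has six clauses, but the three clauses $\{a,d\}\imp b$, $\{b,d\}\imp c$ and $\{c,d\}\imp a$ define the same closed sets. The saving comes from letting one body lead to another body, which then continues the derivation.

Implication systems are the same objects as definite Horn CNFs~\cite{HK93}, sets of functional dependencies~\cite{Maier80}, directed hypergraphs~\cite{ADS86} and bases of closure systems~\cite{GD86}. Short representations are sought in all these areas, and six measures of a system $\Phi$ are in common use (see~\cite{ADS86,BBCKM22}). With sums taken over the rules $B\imp A$ of $\Phi$, they are:
\begin{itemize}
\item (B) the number of bodies, $\sum 1$;
\item (BA) the body area, $\sum |B|$;
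\item (C) the number of clauses, $\sum |A|$;
\item (TA) the total area, $\sum (|B|+|A|)$;
\item (BC) the number of bodies plus clauses, $\sum (1+|A|)$;
\item (L) the number of literals, $\sum (|B|+1)|A|$.
\end{itemize}
We write $|\Phi|_\mu$ for the value of measure $\mu$, and $OPT_\mu(\Phi)$ for the minimum of $|\Pi|_\mu$ over all $\Pi\equiv\Phi$.

Measure (B) can be minimized in polynomial time~\cite{Maier80,ADS86,GD86}, and the \emph{GD-basis} of Guigues and Duquenne~\cite{GD86} is a canonical optimal solution. The other five problems are NP-hard~\cite{Maier80,ADS86,HK93}. Bhattacharya, DasGupta, Mubayi and Tur\'an~\cite{BDMT10} showed that a factor $2^{\log^{1-\varepsilon}n}$ for (C) or (L) would put NP in quasi-polynomial time. Boros and Gruber~\cite{BG14} proved NP-hardness for a factor $2^{\log^{1-o(1)}n}$.

The known algorithms are far from these bounds. The work of Hammer and Kogan~\cite{HK93} yields the factor $n-1$ for (BA), (C), (TA) and (BC), and $\binom n2$ for (L). Recently, Boros, \v{C}epek and Makino~\cite{BCM26} lowered the factor for (C) to $(\frac14+\delta)n$ for any fixed $\delta>0$, and their paper is our starting point. Sublinear factors are known in two other settings. B\'erczi et al.~\cite{BBCKM22} obtained logarithmic factors for key Horn systems, in which every body has closure $V$, and \cite{BDMT10} gives an $o(n)$ factor for a variant in which the output may use new variables.

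In this paper we show that, for every fixed $\delta>0$ and all large $n$, problems (BA), (C), (TA) and (BC) can be approximated within $\delta n/\log n$, and (L) within $(\delta n/\log n)^2$, in deterministic polynomial time (Theorem~\ref{thm-main}). One body-minimum output serves the first four measures simultaneously. We then show that the order of magnitude of all five factors is best possible, assuming the randomized Exponential Time Hypothesis (ETH), or just a consequence of it concerning cliques of fixed size (Theorem~\ref{thm-hard}).

As in~\cite{BCM26}, we treat separately each group of rules whose bodies have the same closure. In Section~\ref{sec-traps} we introduce \emph{traps}, the sets in which forward chaining gets stuck when only a part of the solution has been built. We prove that minimal traps which are expensive to leave account for disjoint parts of every solution. This extends to general systems the partition bound for key Horn systems from~\cite{BBCKM22}, where solutions are also built by successively linking bodies. Section~\ref{sec-decomp} shows how to eliminate minimal traps one at a time. In Section~\ref{sec-approx} we eliminate the cheap ones first, finding the required heads by a search over unions of blocks of variables. Grouping into blocks is a standard way to trade accuracy for time, see e.g.~\cite{CKPW08}. Here much smaller blocks are affordable for cheap traps, so the costs of the successive phases form essentially a geometric series. Section~\ref{sec-hard} contains the lower bounds.

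\section{Preliminaries}

We denote by $\cB(\Phi)$ the set of bodies of $\Phi$, by $\|\Phi\|=|\Phi|_{TA}$ its total area, and by $N=n+\|\Phi\|$ the input size. Logarithms are binary. Our constructions may produce rules with no heads, or several rules with one body. Deleting the former and merging the latter preserves equivalence and increases no measure, and we do so tacitly at the end of each construction.

\begin{lemma}[see \cite{HK93}]\label{lem-fc}
A rule $B\imp A$ is a logical consequence of $\Phi$ exactly when $A\subseteq\CC_\Phi(B)$. Closures can be computed in $O(N)$ time. \qed
\end{lemma}

Our algorithms have a parameter $\ell$, a power of two, which controls the running time. For $t\in\{1,2,4,\dots,\ell\}$ put $f(t)=nt^3/\ell^3+t$. Summing over these values of $t$ gives
\begin{equation}\label{eq-sums}
\sum_t \frac{f(t)}{t}\le \frac{4n}{3\ell}+\log\ell+1
\qquad\text{and}\qquad
\sum_t \frac{f(t)}{t^2}\le \frac{2n}{\ell^2}+2 .
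\end{equation}

\begin{lemma}\label{lem-cover}
For $H\subseteq V$ and $t\in\{1,2,4,\dots,\ell\}$ one can list, in $2^{O(\ell)}n^{O(1)}$ time, a family $\cF_t$ of at most $e^{3\ell}$ subsets of $H$, each of size at most $f(t)$, such that every subset of $H$ of size at most $t$ lies in a member of $\cF_t$. Moreover, $\cF_\ell=\{H\}$.
\end{lemma}
\proof
Split $H$ into $\ell^3/t^2$ possibly empty blocks of size at most $\lceil nt^2/\ell^3\rceil$, and let $\cF_t$ consist of the unions of $t$ distinct blocks. Only the bound on $|\cF_t|$ needs checking. Since $\ln x\le x-1$,
\[
\binom{\ell^3/t^2}{t}\le\Big(\frac{e\ell^3}{t^3}\Big)^t=e^{t+3t\ln(\ell/t)}\le e^{t+3(\ell-t)}\le e^{3\ell},
\]
as required.
\qed

\section{Traps of implication subsystems}\label{sec-traps}

Throughout this section we fix a system $\Phi$ and a set $H$ closed under $\Phi$. A \emph{key} of $H$ is any set $K$ with $\CC_\Phi(K)=H$. Keys need not be minimal, so every set between a key and $H$ is a key. Following~\cite{BCM26}, for $\Pi\equiv\Phi$ we write
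\begin{eqnarray*}
\Pi_{=H}&=&\{(B\imp A)\in\Pi\mid \CC_\Phi(B)=H\},\\
\Pi_{\subsetneq H}&=&\{(B\imp A)\in\Pi\mid \CC_\Phi(B)\subsetneq H\}.
\end{eqnarray*}
The first lemma is a standard fact behind the GD-basis.

\begin{lemma}\label{lem-leave}
Let $\Pi\equiv\Phi$, and let $X\neq H$ be a key of $H$ that is closed under $\Phi_{\subsetneq H}$. Then $\Pi_{=H}$ has a clause $B\imp h$ with $B\subseteq X$ and $h\in H\setminus X$.
\end{lemma}
\proof
Since $\CC_\Pi(X)=H\neq X$, some clause $B\imp h$ of $\Pi$ has $B\subseteq X$ and $h\notin X$. Here $h\in\CC_\Phi(B)\subseteq H$. Suppose that $\CC_\Phi(B)\neq H$. Each rule of $\Phi$ used in forward chaining from $B$ has its body inside $\CC_\Phi(B)$, and so belongs to $\Phi_{\subsetneq H}$. Hence $\CC_\Phi(B)\subseteq X$, contradicting $h\notin X$.
\qed

An \emph{$H$-system} is a set $\Psi$ of rules whose bodies are keys of $H$ and whose heads lie in $H$. We regard it as a partial replacement for $\Phi_{=H}$. When $\Psi$ is clear from the context we abbreviate
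\[
\cl{X}=\CC_{\Phi_{\subsetneq H}\cup\Psi}(X)\qquad\text{for } X\subseteq H.
\]
Note that $\cl X\subseteq H$. A \emph{trap} of $\Psi$ is a key $X\neq H$ of $H$ with $\cl X=X$. Let $\cM(\Psi)$ be the family of inclusion-minimal traps. In example~\eqref{eq-example}, with $H=V$, the family $\cM(\emptyset)$ consists of the three bodies. In general it consists of the bodies of the GD-basis with closure $H$, although we shall not need this fact.

\begin{lemma}\label{lem-traps}
Let $\Psi$ be an $H$-system, $K$ a key of $H$, and $\Pi\equiv\Phi$.
\begin{itemize}
\item[(i)] The set $\cl K$ is either $H$ or a trap.
\item[(ii)] If $K\subseteq S\in\cM(\Psi)$, then $\cl K=S$.
\item[(iii)] Each $S\in\cM(\Psi)$ contains a body $B_S$ of $\Pi_{=H}$, and these bodies are distinct.
\item[(iv)] $\cM(\Psi)$ consists of the minimal members of $\{\cl B\mid B\in\cB(\Phi_{=H})\}\setminus\{H\}$.
\end{itemize}
\end{lemma}
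\proof
Part (i) holds because $K\subseteq\cl K\subseteq H$. In (ii), $\cl K$ is therefore a trap inside $S$, and $S$ is minimal. In (iii), $B_S$ exists by Lemma~\ref{lem-leave}, and it determines $S=\cl{B_S}$ by (ii). Finally, the family in (iv) consists of traps by (i), and it includes every minimal trap by (ii) and (iii) with $\Pi=\Phi$.
\qed

Call $F\subseteq H$ an \emph{exit} of $S\in\cM(\Psi)$ if $\cl{S\cup F}$ equals $H$ or contains a minimal trap other than $S$. The set $H$ is always an exit, and any subset of $H$ that contains an exit is an exit. The next lemma is our main lower bound on the optimum. It holds whatever rules have been put into $\Psi$.

\begin{lemma}\label{lem-lower}
Let $\Psi$ be an $H$-system, $\Pi\equiv\Phi$, and $t$ a positive integer. If no minimal trap has an exit of size at most $t$, then
\[
(t+1)\,|\cM(\Psi)|\le|\Pi_{=H}|_C .
\]
If, in addition, none of the sets $\cl{S\cup F}$ with $S\in\cM(\Psi)$, $F\subseteq H$ and $|F|\le t$ contains a key of $H$ of size at most $t$, then
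\[
(t+1)^2\,|\cM(\Psi)|\le|\Pi_{=H}|_L .
\]
\end{lemma}
\proof
For each $S\in\cM(\Psi)$ we select clauses $B_i\imp h_i$ of $\Pi_{=H}$ for $i=0,\dots,t$ in turn. Put
\[
X_i=\cl{S\cup\{h_0,\dots,h_{i-1}\}}.
\]
Since $\{h_0,\dots,h_{i-1}\}$ is too small to be an exit, $X_i$ is a trap, and $S$ is the only minimal trap inside it. By Lemma~\ref{lem-leave} we can select $B_i\imp h_i$ with $B_i\subseteq X_i$ and $h_i\in H\setminus X_i$. The $t+1$ clauses selected for $S$ have distinct heads.

As $B_i$ is a key of $H$, the set $\cl{B_i}\subseteq X_i$ is a trap. It thus contains a minimal trap, and the only possibility is $S$. So $S$ is the unique minimal trap inside $\cl{B_i}$, and no clause is selected for two different minimal traps. This proves the first inequality. Under the additional assumption every $B_i$ has more than $t$ elements, which proves the second.
\qed

\section{Decomposition and elimination of traps}\label{sec-decomp}

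Let $\cH(\Phi)=\{\CC_\Phi(B)\mid B\in\cB(\Phi)\}$. We first restate in terms of traps the decomposition used in~\cite{BCM26}.

\begin{lemma}\label{lem-glue}
For each $H\in\cH(\Phi)$ let $\Psi_H$ be an $H$-system without traps. Then $\Psi=\bigcup_{H\in\cH(\Phi)}\Psi_H$ is equivalent to $\Phi$.
\end{lemma}
\proof
All rules of $\Psi$ follow from $\Phi$ by Lemma~\ref{lem-fc}. For the converse we show, by induction on $|H|$, that the rules of $\Phi_{=H}$ follow from $\Psi$. By the induction hypothesis, all rules of $\Phi_{\subsetneq H}\cup\Psi_H$ follow from $\Psi$. Since $\Psi_H$ has no traps, Lemma~\ref{lem-traps}(i) shows that these rules derive $H$ from every body of $\Phi_{=H}$.
\qed

Next we give two ways of removing a minimal trap without creating a new one.

\begin{lemma}\label{lem-step}
Let $\Psi$ be an $H$-system, $S\in\cM(\Psi)$ and $F\subseteq H$. Suppose that either
\begin{itemize}
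\item[(a)] $F$ is an exit of $S$, and $\Psi'=\Psi\cup\{S\imp F\setminus S\}$; or
\item[(b)] $F$ is not an exit of $S$, the set $K\subseteq\cl{S\cup F}$ is a key of $H$, and $\Psi'=\Psi\cup\{S\imp F\setminus S,~K\imp H\setminus K\}$.
\end{itemize}
Then $\Psi'$ is an $H$-system and $\cM(\Psi')=\cM(\Psi)\setminus\{S\}$.
\end{lemma}
\proof
All closures $\cl\cdot$ below refer to $\Psi$. Clearly $\Psi'$ is an $H$-system, and each of its traps is a trap of $\Psi$.

Let $S'\in\cM(\Psi)\setminus\{S\}$. Then $S\not\subseteq S'$. In case (b) also $K\not\subseteq S'$, since otherwise $S'=\cl K\subseteq\cl{S\cup F}$ by Lemma~\ref{lem-traps}(ii), and $F$ would be an exit. Thus $S'$ is closed under the new rules, and $S'\in\cM(\Psi')$.

It remains to show that every trap $X$ of $\Psi'$ contains such an $S'$. It contains some member of $\cM(\Psi)$, so we may assume $S\subseteq X$. Then $\cl{S\cup F}\subseteq X\neq H$. In case (a), $X$ contains a member of $\cM(\Psi)\setminus\{S\}$ by the definition of an exit. In case (b) we get $K\subseteq X$ and hence $X=H$, which is impossible.
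\qed

The last lemma of this section allows us to shorten bodies.

\begin{lemma}\label{lem-shorten}
Let $S\imp A$ be a rule of an $H$-system, where $S\in\cM(\emptyset)$, and let $K\subseteq S$ be a key of $H$. Replacing this rule by $K\imp A$ does not change the family of traps.
\end{lemma}
\proof
Lemma~\ref{lem-traps}(ii) for the empty $H$-system gives $\CC_{\Phi_{\subsetneq H}}(K)=S$. So a set closed under $\Phi_{\subsetneq H}$ contains $K$ if and only if it contains $S$.
\qed

\section{Approximation for the five minimization problems}\label{sec-approx}

By Lemma~\ref{lem-glue} it suffices to build a small $H$-system without traps for each $H\in\cH(\Phi)$. We give two procedures, the first for (BA), (C), (TA) and (BC), and the second for (L). Both use the families $\cF_t$ of Lemma~\ref{lem-cover}. We call the iteration that uses $\cF_t$ \emph{phase $t$}.

\subsection*{Procedure 1}

{\small
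\begin{center}
\fbox{\parbox{5.3in}{
\centerline{{\sc Few Clauses and Short Bodies}}
\begin{description}
\item[Input:] A system $\Phi$, a set $H\in\cH(\Phi)$, and a power of two $\ell$.
\item[Step 1:] Start with $\Psi=\emptyset$. For $t=1,2,4,\dots,\ell$: while some $S\in\cM(\Psi)$ has an exit $F\in\cF_t$, add the rule $S\imp F\setminus S$ to $\Psi$.
\item[Step 2:] Split $H$ into $\ell$ blocks of size at most $\lceil n/\ell\rceil$. Replace each body $S$ of $\Psi$ by a smallest key of $H$ of the form $S\cap W$, where $W$ is a union of blocks.
\item[Step 3:] Output the resulting system as $\Psi_H$.
\end{description}}}
\end{center}
}

\begin{lemma}\label{lem-proc1}
Procedure 1 runs in $2^{O(\ell)}N^{O(1)}$ time and outputs an $H$-system without traps. For every $\Pi\equiv\Phi$ we have $|\Psi_H|_B\le|\Pi_{=H}|_B$ and
\[
|\Psi_H|_\mu\le\Big(\frac{3n}{\ell}+2\log\ell+2\Big)|\Pi_{=H}|_\mu
\qquad\text{for }\mu\in\{BA,C,TA,BC\}.
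\]
\end{lemma}
\proof
By Lemma~\ref{lem-step}(a), each addition in Step 1 deletes $S$ from $\cM(\Psi)$ and leaves that family otherwise unchanged. Since $\cF_\ell=\{H\}$, no minimal trap survives the last phase. So Step 1 produces an $H$-system without traps, having exactly one rule for each $S\in\cM(\emptyset)$. In Step 2 the choice $W=H$ is always available, and no trap is created, by Lemma~\ref{lem-shorten}. We have $|\cM(\emptyset)|\le N$ by Lemma~\ref{lem-traps}(iv), which together with Lemmas~\ref{lem-fc} and~\ref{lem-cover} also gives the time bound.

Take the distinct bodies $B_S\subseteq S$ of $\Pi_{=H}$, $S\in\cM(\emptyset)$, given by Lemma~\ref{lem-traps}(iii). Their existence proves the claim for (B). The union of the blocks meeting $B_S$ is a possible choice of $W$ for $S$. Hence $|\Psi_H|_{BA}\le\lceil n/\ell\rceil\,|\Pi_{=H}|_{BA}$.

Now let $c=|\Pi_{=H}|_C$. We claim that phase $t$ starts with at most $2c/t$ minimal traps. For $t=1$ this follows from the bound for (B). For $t\ge2$, no minimal trap has an exit in $\cF_{t/2}$ when phase $t/2$ ends. By Lemma~\ref{lem-cover} none has an exit of size at most $t/2$, and the claim follows from Lemma~\ref{lem-lower}. Thus phase $t$ adds at most $2c/t$ rules, each with at most $f(t)$ heads, and \eqref{eq-sums} gives
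\[
|\Psi_H|_C\le 2c\sum_t\frac{f(t)}{t}\le\Big(\frac{3n}{\ell}+2\log\ell+2\Big)c .
\]
Finally, (TA) is the sum of (BA) and (C), and (BC) is the sum of (B) and (C).
\qed

\subsection*{Procedure 2}

When literals are counted, it may be cheaper to move from a trap to a short key and to attach all further heads to that key. The second procedure allows for this.

{\small
\begin{center}
\fbox{\parbox{5.3in}{
\centerline{{\sc Few Literals}}
\begin{description}
\item[Input:] A system $\Phi$, a set $H\in\cH(\Phi)$, and a power of two $\ell$.
\item[Step 1:] Start with $\Psi=\emptyset$. For $t=1,2,4,\dots,\ell$: while one of the following operations applies to some $S\in\cM(\Psi)$ and $F,F'\in\cF_t$, perform it.

(a) If $F$ is an exit of $S$, add $S\imp F\setminus S$ to $\Psi$.

(b) If $F$ is not an exit of $S$ and $K=F'\cap\cl{S\cup F}$ is a key of $H$, add $S\imp F\setminus S$ and $K\imp H\setminus K$ to $\Psi$.
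\item[Step 2:] Output the resulting system as $\Psi_H$.
\end{description}}}
\end{center}
}

\begin{lemma}\label{lem-proc2}
Procedure 2 runs in $2^{O(\ell)}N^{O(1)}$ time and outputs an $H$-system without traps. For every $\Pi\equiv\Phi$ we have
\[
|\Psi_H|_L\le 24\Big(\frac{n^2}{\ell^2}+n\Big)|\Pi_{=H}|_L .
\]
\end{lemma}
\proof
Each operation deletes exactly one minimal trap, by Lemma~\ref{lem-step}. The time bound and the absence of traps follow as before. Since $|S|+1\le n$ and $|F|,|K|\le f(t)$, an operation in phase $t$ adds at most $nf(t)+(f(t)+1)n\le 3nf(t)$ literals.

When phase $t$ ends, both assumptions of Lemma~\ref{lem-lower} hold. The first holds because (a) does not apply. If the second failed, some $\cl{S\cup F_0}$ would contain a key $K_0$, with $|F_0|,|K_0|\le t$. Choose $F\supseteq F_0$ and $F'\supseteq K_0$ in $\cF_t$. Then $F'\cap\cl{S\cup F}$ contains $K_0$, so it is a key and (b) applies, a contradiction.

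Let $c=|\Pi_{=H}|_L$. By Lemma~\ref{lem-lower}, applied at the end of phase $t/2$, each phase $t\ge2$ starts with at most $4c/t^2$ minimal traps. The same is true for $t=1$ by Lemma~\ref{lem-traps}(iii). Therefore $|\Psi_H|_L\le 12nc\sum_t f(t)/t^2$, and \eqref{eq-sums} completes the proof.
\qed

\subsection*{The approximation algorithms}

Combining the pieces gives a trade-off between time and accuracy.

\begin{theorem}\label{thm-tradeoff}
Given an implication system $\Phi$ on $n$ variables and a power of two $\ell$, one can compute, deterministically and in $2^{O(\ell)}N^{O(1)}$ time, systems $\Psi\equiv\Psi'\equiv\Phi$ such that $\Psi$ has the minimum number of bodies and
\begin{eqnarray*}
|\Psi|_\mu&\le&\Big(\frac{3n}{\ell}+2\log\ell+2\Big)\,OPT_\mu(\Phi)\qquad\text{for }\mu\in\{BA,C,TA,BC\},\\
|\Psi'|_L&\le&24\Big(\frac{n^2}{\ell^2}+n\Big)\,OPT_L(\Phi).
\end{eqnarray*}
\end{theorem}
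\proof
Let $\Psi$ and $\Psi'$ be the unions, over the at most $N$ sets $H\in\cH(\Phi)$, of the outputs of Procedures 1 and 2, respectively. Both are equivalent to $\Phi$ by Lemma~\ref{lem-glue}. Given a measure $\mu$, take $\Pi\equiv\Phi$ optimal for $\mu$. The subsystems $\Pi_{=H}$ are pairwise disjoint, so $\sum_H|\Pi_{=H}|_\mu\le OPT_\mu(\Phi)$. It remains to sum the bounds of Lemma~\ref{lem-proc1} or Lemma~\ref{lem-proc2} over $H$.
\qed

Our main approximation result is the case of logarithmic $\ell$.

\begin{theorem}\label{thm-main}
For every $0<\delta\le1$ there is an $n_0$ with the following property. Given an implication system $\Phi$ on $n\ge n_0$ variables, one can compute, deterministically and in $n^{O(1/\delta)}N^{O(1)}$ time, systems $\Psi\equiv\Psi'\equiv\Phi$ such that $\Psi$ has the minimum number of bodies and
\begin{eqnarray*}
|\Psi|_\mu&\le&\frac{\delta n}{\log n}\;OPT_\mu(\Phi)\qquad\text{for }\mu\in\{BA,C,TA,BC\},\\
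|\Psi'|_L&\le&\Big(\frac{\delta n}{\log n}\Big)^2 OPT_L(\Phi).
\end{eqnarray*}
\end{theorem}
\proof
Apply Theorem~\ref{thm-tradeoff} with the least power of two $\ell\ge(5/\delta)\log n$. The two factors are at most $\frac35\cdot\frac{\delta n}{\log n}+2\log\ell+2$ and $\frac{24}{25}\big(\frac{\delta n}{\log n}\big)^2+24n$, which are below the stated ones for large $n$.
\qed

For $n<n_0$ each problem can be solved exactly, by tabulating the closure operator and trying the boundedly many systems on $n$ variables.

\section{Hardness of approximation}\label{sec-hard}

The lower bounds rest on the following hypothesis, a randomized form of $\mathrm{FPT}\neq\mathrm{W[1]}$ in which the algorithm may depend on the parameter.
\begin{quote}
\textbf{(K)} There is no constant $c$ such that, for every fixed $k$, some bounded-error randomized algorithm decides in $O(m^c)$ time whether an $m$-vertex graph has a clique of size $k$.
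\end{quote}
The randomized ETH states that, for some $\gamma>0$, no bounded-error algorithm solves 3-SAT on $s$ variables in $O(2^{\gamma s})$ time. It is well known to imply (K). Indeed, by~\cite{IPZ01} it implies the same statement for 3-coloring graphs on $s$ vertices. Splitting the vertices into $k$ groups and listing the proper colorings of each group reduces that problem to finding a $k$-clique in a graph with at most $k3^{\lceil s/k\rceil}$ vertices.

We use the following theorem of Lin, in which $\omega$ denotes the clique number.

\begin{theorem}[\cite{Lin21}]\label{thm-lin}
For some computable function $g$ there is an algorithm that, given a graph $G_0$ and an integer $k_0$, outputs in $g(k_0)|G_0|^{O(1)}$ time a graph $G$ and a positive integer $k\le g(k_0)$ such that $\omega(G)\ge k$ if $\omega(G_0)\ge k_0$, and $\omega(G)<k/2$ otherwise. \qed
\end{theorem}

We may assume $k\ge4$, since replacing each vertex by four mutually adjacent twins multiplies $\omega$ by four. From now on $k$ is fixed and $G$ has $m$ vertices, with $m$ large. Asymptotic notation refers to $m\to\infty$, and its hidden multiplicative constants may depend on $k$.

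For a system $\Sigma$ on a set $U$ of variables, let $\kappa(\Sigma)$ be the least size of a key of $U$. We shall turn $G$ into a system in which $\kappa$ is logarithmic in $|U|$ if $\omega(G)\ge k$, and linear in $|U|$ if $\omega(G)<k/2$. Gaps for the related problem of minimum satisfying assignments of monotone circuits were obtained in~\cite{Marx13,GLRZ26}. The difficulty here is that every auxiliary variable counts towards $|U|$ and may itself be put into a key.

Three of our tools have precedents. Random graphs and random subsampling were used to create gaps in~\cite{Lin18,CCK17}. Encoding objects by their neighborhoods in an expanding bipartite graph follows the use of dispersers by Umans~\cite{Umans99}. Making many different bodies pay for the same key is the amplification idea of~\cite{BDMT10,BG14}.

\subsection*{A locally sparse graph}

Let $P=\binom k2+1$, and let $\varepsilon$ be the largest power of $1/2$ with $\varepsilon\le1/(80P^2)$. Let $T$ be the least power of two with $T^{k-1}\ge km$, so that $T^{k-1}=\Theta(m)$. Put
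\[
q=T^{12(k-1)},\qquad p=T^{-22},\qquad w=8T/\varepsilon .
\]
Write $[j]=\{1,\dots,j\}$. We define a random graph $G'$ on $V(G)\times[k]\times[q]$, and call the second coordinate of a vertex its \emph{color}. Two vertices of different colors whose first coordinates are adjacent in $G$ are joined with probability $p$, independently for all such pairs. There are no other edges. Thus $\omega(G')\le\omega(G)$, and $G'$ has at most $T^{13(k-1)}$ vertices.

\begin{lemma}\label{lem-graph}
With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(i)] Every set of $a\le T$ vertices of $G'$ spans at most $\frac23(k-1)a$ edges.
\item[(ii)] If $\omega(G)\ge k$, then $G'$ has a clique with one vertex of each color.
\end{itemize}
\end{lemma}
\proof
For $1\le a\le T$ let $s=\lceil\frac23(k-1)a\rceil\ge2a$. There are at most $(ea^2/(2s))^s\le T^s$ ways to choose $s$ pairs from $a$ given vertices. So the probability that some $a$ vertices span at least $s$ edges is at most
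\[
T^{13(k-1)a}(Tp)^s\le T^{13(k-1)a-14(k-1)a}=T^{-(k-1)a}.
\]
Summing over $a$ proves (i).

For (ii), fix a clique $v_1,\dots,v_k$ of $G$. Let $\xi$ count the tuples $(a_1,\dots,a_k)\in[q]^k$ for which the vertices $(v_i,i,a_i)$ form a clique of $G'$. Then $\mathbb E\xi=q^kp^{\binom k2}$. At most $\binom kj q^{2k-j}$ ordered pairs of tuples agree in exactly $j$ positions, and such a pair shares $\binom j2$ potential edges. Pairs with $j\le1$ give independent events. By Chebyshev's inequality,
\[
\Pr[\xi=0]\le\frac{\mathrm{Var}\,\xi}{(\mathbb E\xi)^2}\le\sum_{j=2}^k\binom kj q^{-j}p^{-\binom j2}\le\sum_{j=2}^k\binom kj T^{-(k-1)j}=o(1),
\]
where we used $p^{-\binom j2}\le T^{11(k-1)j}$.
\qed

Let $G''$ be the disjoint union of $w^2$ copies of the colored graph $G'$, on the vertex set $\Omega=V(G')\times\mathbb Z_{w^2}$. Note that $m\le|\Omega|=O(m^{14})$. For $x=(v,r)\in\Omega$ let $x^+=(v,r+1)$.

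For a pair $\pi$ of distinct colors and a set $A\subseteq\Omega$, let $\tau_\pi(A)$ consist of those $x\in A$ that either have their color in $\pi$, or form a triangle with two vertices of $A$ having the two colors of $\pi$. The operator $\tau_\pi$ is monotone, and if $x\in\tau_\pi(A)$, then $x\in\tau_\pi(A')$ for some $A'\subseteq A$ with $|A'|\le3$. Put $\tau(A)=\bigcap_\pi\tau_\pi(A)$. A clique with one vertex of each color is left unchanged by $\tau$. If there are no large cliques, however, $\tau$ shrinks every small set.

\begin{lemma}\label{lem-shrink}
If $\omega(G)<k/2$ and Lemma~\ref{lem-graph}(i) holds, then $|\tau(A)|\le\frac89|A|$ for all $A\subseteq\Omega$ with $|A|\le T$.
\end{lemma}
\proof
A vertex $x\in\tau(A)$ has a neighbor in $A$ of each of the $k-1$ other colors. Suppose that this neighbor is unique for exactly $j$ colors. Taking $\pi$ to be any two of these colors shows that the corresponding neighbors are adjacent. So these $j$ neighbors form a clique with $x$, whence $j<(k-1)/2$. Thus $x$ has at least $2(k-1)-j>\frac32(k-1)$ neighbors in $A$. By Lemma~\ref{lem-graph}(i), applied in each copy of $G'$, the degrees in the subgraph induced by $A$ sum to at most $\frac43(k-1)|A|$. Hence $\frac32|\tau(A)|\le\frac43|A|$.
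\qed

\subsection*{A gap for the size of keys}

We cannot afford a variable for each element of $\Omega$, so we represent these elements by overlapping sets of variables. Let $D=(2/\varepsilon)\lceil\log|\Omega|\rceil=\Theta(\log m)$ and $W=[D]\times[w]$. For each $x\in\Omega$ form a set $\Gamma(x)\subseteq W$ by picking one element of $\{i\}\times[w]$ for every $i\in[D]$. All picks are uniform, and independent of each other and of $G'$. Write $\Gamma(A)=\bigcup_{x\in A}\Gamma(x)$.

\begin{lemma}\label{lem-code}
Fix a vertex $v$ of $G'$. With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(i)] $|\Gamma(A)|\ge(1-\varepsilon)D|A|$ for all $A\subseteq\Omega$ with $|A|\le T$.
\item[(ii)] $\Gamma(\{v\}\times\mathbb Z_{w^2})=W$.
\end{itemize}
\end{lemma}
\proof
Fix $A$ with $1\le a=|A|\le T$, and reveal its $Da$ picks one by one. Given the earlier picks, each repeats one of them with probability at most $T/w=\varepsilon/8$. The probability of at least $s=\varepsilon Da$ repetitions is therefore at most
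\[
\binom{Da}{s}\Big(\frac\varepsilon8\Big)^s\le\Big(\frac e8\Big)^s\le2^{-s}\le|\Omega|^{-2a}.
\]
A union bound over $A$ proves (i). Part (ii) fails with probability at most $Dw(1-1/w)^{w^2}\le Dwe^{-w}=o(1)$.
\qed

Let $U$ consist of $P$ disjoint copies $W_\lambda$ of $W$, where the index $\lambda$ is either $0$ or a pair $\pi$ of colors. Denote by $\Gamma_\lambda$ the copy of $\Gamma$ with values in $W_\lambda$. The system $\Sigma$ on $U$ has the following rules:
\begin{itemize}
\item[(R1)] $\Gamma_0(A)\imp\Gamma_\pi(x)$, for all $\pi$, all $A\subseteq\Omega$ with $|A|\le3$, and all $x\in\tau_\pi(A)$;
\item[(R2)] $\bigcup_\pi\Gamma_\pi(x)\imp\Gamma_0(x^+)$, for all $x\in\Omega$;
\item[(R3)] $W_0\imp U\setminus W_0$.
\end{itemize}
There are $O(|\Omega|^3)$ rules, so
\begin{equation}\label{eq-size}
|U|=PDw=\Theta(DT)=O(m)\qquad\text{and}\qquad\|\Sigma\|=O(m^{43}).
\end{equation}

\begin{lemma}\label{lem-yes}
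If $\omega(G)\ge k$, then $\kappa(\Sigma)\le kD$ with probability $1-o(1)$.
\end{lemma}
\proof
With probability $1-o(1)$ there is a clique $Q$ as in Lemma~\ref{lem-graph}(ii). Choose $v\in Q$ before $\Gamma$ is drawn, and assume that Lemma~\ref{lem-code}(ii) holds for $v$. Put $Q_r=Q\times\{r\}$. From $\Gamma_0(Q_r)$ the rules (R1) derive $\Gamma_\pi(Q_r)$ for every $\pi$, and then (R2) derives $\Gamma_0(Q_{r+1})$. So the closure of $\Gamma_0(Q_0)$ contains $\bigcup_r\Gamma_0(Q_r)=W_0$, and by (R3) it equals $U$.
\qed

\begin{lemma}\label{lem-no}
If $\omega(G)<k/2$, then $\kappa(\Sigma)>\varepsilon DT$ with probability $1-o(1)$.
\end{lemma}
\proof
Assume that Lemmas~\ref{lem-graph}(i) and~\ref{lem-code}(i) hold, and suppose that $X$ is a key of $U$ with $|X|\le\varepsilon DT$. Run forward chaining from $X$, one variable at a time, and stop when the current set $Y$ has exactly $DT/4$ elements. Since $|W_0|>|Y|$, rule (R3) has not been used. For each index $\lambda$ let
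\[
A_\lambda=\{x\in\Omega\mid\Gamma_\lambda(x)\subseteq Y\}.
\]
Then $|A_\lambda|<T/2$, since $T/2$ elements of $A_\lambda$ would cover at least $(1-\varepsilon)DT/2>|Y|$ variables. Define
\[
E_\pi=\tau_\pi(A_0)\qquad\text{and}\qquad E_0=\Big\{x^+\;\Big|\;x\in\bigcap_\pi A_\pi\Big\}.
\]
These sets also have fewer than $T/2$ elements. Each variable of $Y\setminus X$ was derived by a rule (R1) or (R2) whose body lies in $Y$. Therefore
\begin{equation}\label{eq-derived}
Y\cap W_\lambda\subseteq X\cup\Gamma_\lambda(E_\lambda)\qquad\text{for every }\lambda.
\end{equation}
In particular $\Gamma_\lambda(A_\lambda\cup E_\lambda)\subseteq X\cup\Gamma_\lambda(E_\lambda)$. As $|A_\lambda\cup E_\lambda|\le T$, Lemma~\ref{lem-code}(i) gives $(1-\varepsilon)D|A_\lambda\cup E_\lambda|\le\varepsilon DT+D|E_\lambda|$, and so
\begin{equation}\label{eq-spurious}
|A_\lambda\setminus E_\lambda|\le\varepsilon T+\varepsilon|A_\lambda\cup E_\lambda|\le2\varepsilon T.
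\end{equation}

An element of $\bigcap_\pi A_\pi$ lies either in $\bigcap_\pi E_\pi=\tau(A_0)$ or in one of the $P-1$ sets $A_\pi\setminus E_\pi$. By Lemma~\ref{lem-shrink} and~\eqref{eq-spurious},
\[
|E_0|\le\tfrac89|A_0|+2(P-1)\varepsilon T\qquad\text{and}\qquad|A_0|\le|E_0|+2\varepsilon T.
\]
Together these give $|A_0|\le18P\varepsilon T$, and then $|E_0|\le18P\varepsilon T$. The same bound holds for each $E_\pi\subseteq A_0$. Now \eqref{eq-derived} yields
\[
|Y|\le\varepsilon DT+PD\cdot18P\varepsilon T\le19P^2\varepsilon DT<DT/4,
\]
a contradiction.
\qed

\subsection*{From keys to minimum representations}

Put $\eta(\mu)=1$ for $\mu\in\{BA,C,TA,BC\}$, and $\eta(L)=2$.

\begin{lemma}\label{lem-amplify}
Let $\Sigma$ be a nonempty system with nonempty bodies on a set $U$ of $u$ variables. Let $\kappa=\kappa(\Sigma)$, $z=\lceil\log(2u\|\Sigma\|)\rceil$ and $b=2^z$. In polynomial time one can construct a system $\Phi$ on $2u+2z$ variables, with $\|\Phi\|\le2\|\Sigma\|+b(2u+z)$, such that
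\[
b\,\kappa^{\eta(\mu)}\le OPT_\mu(\Phi)\le b\,(2\kappa+z+1)^{\eta(\mu)}\qquad\text{for }\mu\in\{BA,C,TA,BC,L\}.
\]
\end{lemma}
\proof
The assumptions give $u\ge2$ and $\kappa\ge1$. Take copies $\Sigma'$ and $\Sigma''$ of $\Sigma$ on disjoint sets $U'$ and $U''$. Take also $z$ pairs of new variables, and let $Z_1,\dots,Z_b$ be the sets consisting of one variable from each pair. Define
\[
\Phi=\Sigma'\cup\Sigma''\cup\{Z_j\cup U'\imp U''\mid j\in[b]\}.
\]

For the upper bound, let $K'$ and $K''$ be the two copies of a smallest key of $U$. Replacing each rule $Z_j\cup U'\imp U''$ by $Z_j\cup K'\imp K''$ preserves equivalence. Each new rule has measure at most $(2\kappa+z)^{\eta(\mu)}$, and $|\Sigma'\cup\Sigma''|_\mu\le2u\|\Sigma\|\le b$.

For the lower bound, let $\Pi\equiv\Phi$. The sets $H_j=Z_j\cup U'\cup U''$ are closed and distinct, and $\Phi_{\subsetneq H_j}=\Sigma'\cup\Sigma''$. Let $J$ be the set of heads of $\Pi_{=H_j}$ that lie in $U''$. Then $X=Z_j\cup U'\cup\CC_{\Sigma''}(J)$ is a key of $H_j$ closed under $\Phi_{\subsetneq H_j}$, and no clause of $\Pi_{=H_j}$ has its head in $H_j\setminus X$. By Lemma~\ref{lem-leave}, $X=H_j$. Hence $|J|\ge\kappa$, and $\Pi_{=H_j}$ has at least $\kappa$ clauses.

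The only rules of $\Phi$ with heads in $U'$ are those of $\Sigma'$. So every body $B$ of $\Pi_{=H_j}$ satisfies $\CC_{\Sigma'}(B\cap U')=U'$, and has at least $\kappa$ elements. It follows that $|\Pi_{=H_j}|_\mu\ge\kappa^{\eta(\mu)}$, and we sum over $j$.
\qed

We can now show that the exponent of the running time in Theorem~\ref{thm-main} has to grow as $\delta$ decreases.

\begin{theorem}\label{thm-hard}
Assume (K), which follows from the randomized ETH. Let $\mu\in\{BA,C,TA,BC,L\}$ and $\eta=\eta(\mu)$. For every $d$ there is a $\delta>0$ such that no $O(N^d)$ time algorithm, even a bounded-error randomized one, approximates problem $(\mu)$ within $\delta(n/\log n)^\eta$ for all sufficiently large $n$.

In particular, under (K), no polynomial time algorithm has a factor $o(n/\log n)$ for (BA), (C), (TA) or (BC), or a factor $o(n^2/\log^2n)$ for (L).
\end{theorem}
\proof
Suppose that for some $d$ such an algorithm exists for every $\delta>0$. Fix $k_0$. Given a graph $G_0$, compute $G$ and $k\ge4$ by Theorem~\ref{thm-lin}. Only finitely many values of $k$ can occur, so we treat $k$ as fixed. Graphs $G$ of size bounded in terms of $k$ are handled by exhaustive search. Otherwise we construct $\Sigma$, and from it the system $\Phi$ of Lemma~\ref{lem-amplify}. By~\eqref{eq-size},
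\[
z=O(\log m),\qquad n=\Theta(DT),\qquad\log n=\Theta(\log m),\qquad N=O(m^{45}).
\]
Let $\theta=b(\varepsilon DT)^\eta$. Then $\theta\ge c_1bn^\eta$ for some $c_1>0$ depending only on $k$.

If $\omega(G)<k/2$, then $OPT_\mu(\Phi)>\theta$ with probability $1-o(1)$, by Lemmas~\ref{lem-no} and~\ref{lem-amplify}. If $\omega(G)\ge k$, then by Lemmas~\ref{lem-yes} and~\ref{lem-amplify}, with probability $1-o(1)$,
\[
OPT_\mu(\Phi)\le b(2kD+z+1)^\eta\le c_2\,b(\log n)^\eta,
\]
where $c_2$ depends only on $k$. In this case the algorithm for $\delta=c_1/c_2$ returns an equivalent system of measure at most $\theta$.

We run this algorithm, twice if it is randomized, and accept if some output is equivalent to $\Phi$ and has measure at most $\theta$. Equivalence is tested by Lemma~\ref{lem-fc}. This decides whether $\omega(G_0)\ge k_0$ with bounded error. The running time is polynomial in $|G_0|$, with an exponent that depends on $d$ but not on $k_0$. This contradicts (K).

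Finally, a polynomial time algorithm with factor $o((n/\log n)^\eta)$ would serve for every $\delta>0$ with a single exponent $d$.
\qed

The systems constructed in this proof have unbounded bodies and size $n^{O(k)}$. Theorem~\ref{thm-hard} therefore leaves room for better factors on restricted inputs, such as systems with bodies of bounded size.

\end{document}
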